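# Sharp Stability Thresholds for Greedy Sparse Encoding With and Without Nonnegativity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal matching pursuit (OMP) can assign very different codes to nearly identical inputs, and its nonnegative variant (NOMP) has been proposed as a remedy. We determine, up to logarithmic factors, how many of its $k$ atoms either encoder changes when an input in $\mathbb R^m$ is rotated by an angle $\eta$. The dictionary is Gaussian, and $k$ may be almost linear in $m$. For $k\ll\sqrt m$, the support survives up to $\eta\approx1/k$ and then degrades gradually. For $k\gg\sqrt m$, it survives only up to $\eta\approx1/(k\sqrt m)$. There the number of changed atoms jumps from zero to about $k^2/m$, and it stays at this level until $\eta\approx k/m$. The jump is started by a single near tie, which the later rounds amplify. Both encoders obey the same law. However, when NOMP runs to termination on a dictionary of redundancy below two, the accumulated damage disappears and the code changes only in proportion to $\eta$.

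## 1. Introduction

We consider how sparse codes respond to small variations in the data. A classifier trained on such codes needs nearby inputs to receive nearby codes. Lin & Kung (2014) traced the weak classification accuracy of OMP (Pati et al., 1993) to a failure of this property. In their experiments, the code error of OMP grew with the number $k$ of rounds. That of NOMP fell, which they attributed to NOMP stopping on its own.

Their analysis concerns an input that is an exact combination of a few incoherent atoms, and gives a noise level below which those atoms are still found. An encoder used for representation learning usually sees inputs with no such combination, or keeps running after it has found one. We would like to know how much noise it then tolerates, and how much of the code changes once that level is exceeded.

In this work, we answer both questions for Gaussian dictionaries. There are two main findings:

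- Greedy encoding changes character at $k\approx\sqrt m$. Beyond this sparsity, the noise tolerance is $1/(k\sqrt m)$, and any larger perturbation changes about $k\eta+k^2/m$ atoms. The second term does not shrink with the noise. We prove matching upper and lower bounds for both OMP and NOMP.
- Nonnegativity removes this floor through termination. Two NOMP runs can disagree on polynomially many atoms along the way and still finish with the same support.

For example, take $n=1.5m$ atoms and $k=m^{0.9}$. A rotation by $m^{-1.41}$ changes no selection, while a rotation by $m^{-1.39}$ changes $m^{0.8+o(1)}$ atoms. Neither rotation changes the support at which NOMP terminates.

## 2. Related Work

The instability of subset selection was emphasized by Breiman (1996), and that of greedy sparse codes by Rozell et al. (2008). Luther & Seung (2022) study the sensitivity of $\ell_1$ codes and explain it by ill-conditioned sets of active atoms. In our sublinear regime, every active set is almost orthogonal. Ma & Sun (2026) bound the instability of randomized forward selection at the level of features.

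Noise guarantees for OMP mostly concern the recovery of a sparse or nearly sparse signal (Donoho et al., 2006; Ding et al., 2013; Fletcher & Rangan, 2012). The same is true for NOMP (Bruckstein et al., 2008; Lin & Kung, 2014). Nguyen et al. (2021) show that the two algorithms coincide on nonnegative sparse signals under a coherence condition. Nonnegative least squares, which NOMP solves at termination, is studied as a sparse estimator by Slawski & Hein (2011) and Foucart & Koslicki (2014). These results do not compare the codes of two generic inputs.

We borrow several ideas. The random walk structure of OMP correlations appears in Fletcher & Rangan (2012). Lemma 1 is a version of a known principle that relates the size of a selected sample to the measure of the region explored (Zuyev, 1999; Gärtner & Welzl, 2001; Campi & Garatti, 2023). A square-root law for the spread of small differences appears in the mean-field theory of threshold networks (van Vreeswijk & Sompolinsky, 1998). Theorem 2 applies the sign-flipping arguments of Wendel (1962), Adler (1983) and Haimovich (1983). Our main contribution is Theorem 1.

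## 3. Encoding Sparse Representations with a Gaussian Dictionary

### 3.1. OMP and Nonnegative OMP

The dictionary consists of $n$ independent atoms $d_i$ drawn from the standard Gaussian measure $\gamma$ on $\mathbb R^m$. The inputs $x,x'$ are deterministic unit vectors at angle $\eta\in(0,1]$. Starting with the input as its residual $r$, each encoder repeats two steps:

1. Select an atom. OMP maximizes $|\langle d_i,r\rangle|$. NOMP maximizes $\langle d_i,r\rangle$, and terminates if the maximum is not positive.
2. Refit the input on all selected atoms and update $r$. OMP uses least squares, and NOMP uses nonnegative least squares.

Let $S_t$ be the set selected in the first $t$ rounds on input $x$. Primes refer to the run on $x'$. We measure instability by
$$\Delta_t=|S_t\setminus S'_t|.$$

Throughout, $m\to\infty$ and $\ell=\log m$. We write $f\lesssim g$ if $f\le \ell^{C_0}g$ for an absolute constant $C_0$ and all large $m$. A quantity is *negligible* if it decays faster than every power of $1/m$. An event holds *w.h.p.* if it fails with probability $o(1)$, and *w.o.p.* if it fails with negligible probability.

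### 3.2. Stability Under Small Data Variations

**Theorem 1.** *There is an absolute constant $C$ such that the following holds with $\Lambda=\ell^C$. Fix $\alpha$, and suppose*
$$\ell^{10}\le k\le m/\ell^{10},\qquad 200k\le n\le m^\alpha .$$
*Then, for both OMP and NOMP, w.h.p.:*

*(a) $\Delta_k\le\Lambda\,(1+k\eta+k^2/m)$.*

*(b) If $\eta\le1/(\Lambda k\sqrt m)$, the two runs select the same $k$ atoms in the same order. If $k\le\sqrt m/\Lambda$ and $\eta\le1/(\Lambda k)$, then $\Delta_k=0$.*

*(c) If $\eta\ge\Lambda/k$, or if $k\ge\Lambda\sqrt m$ and $\eta\ge\Lambda/(k\sqrt m)$, then*
$$\Delta_k\ge(k\eta+k^2/m)/\Lambda .$$

*Table 1. The content of Theorem 1, up to logarithmic factors.*

| Sparsity | Perturbation | Atoms changed |
|---|---|---|
| $k\ll\sqrt m$ | $\eta\ll1/k$ | $0$ |
| $k\ll\sqrt m$ | $\eta\gg1/k$ | $k\eta$ |
| $k\gg\sqrt m$ | $\eta\ll1/(k\sqrt m)$ | $0$ |
| $k\gg\sqrt m$ | $1/(k\sqrt m)\ll\eta\le k/m$ | $k^2/m$ |
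| $k\gg\sqrt m$ | $\eta\ge k/m$ | $k\eta$ |

The changed atoms carry substantial weight. The proof of Lemma 3 shows that every selected coefficient has magnitude at least $1/m$, and that the code $z$ satisfies $\|z\|^2\lesssim k/m^2$. In case (c), therefore,
$$\|z-z'\|^2/\|z\|^2\gtrsim\eta+k/m .$$

The theorem also describes overfitting. Suppose both inputs consist of a signal on the same $o(m)$ atoms plus noise independent of the dictionary, and OMP w.h.p. selects these atoms first. Its later rounds are OMP in the orthogonal complement of the signal atoms, where the remaining atoms are again Gaussian. Theorem 1 applies to these rounds, with $\eta$ the angle between the two residuals.

We prove Theorem 1 in Sections 4–6. The central step shows that if the runs have differed by at least $N$ atoms for $L$ consecutive rounds, then they next differ by at least about $\sqrt{NL}$ atoms. This holds for all $L$ up to $k^2/m$.

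### 3.3. Restoring Stability by Running to Termination

**Theorem 2.** *Fix $\beta\in(0,1)$ and let $\beta m\le n\le(2-\beta)m$. Let $z,z'$ be the codes at which NOMP terminates. There are $c,C>0$, depending only on $\beta$, such that for large $m$*
$$\mathbb E\,|\operatorname{supp}z\,\triangle\operatorname{supp}z'|\le n\eta/\pi+e^{-cm},$$
*and $\sqrt m\,\|z-z'\|\le C\eta$ with probability at least $1-e^{-cm}$.*

*Proof.* At termination, NOMP satisfies the optimality conditions of nonnegative least squares over the whole dictionary. Outside the cone of the atoms the solution is unique, because the atoms orthogonal to a nonzero residual are linearly independent.

For $|S|<m$, define $n$ linear functionals of the input $y$. For $i\in S$, let $\varphi_{S,i}(y)$ be the coefficient of $d_i$ in the least squares fit on $S$. For $i\notin S$, let it be minus the correlation of $d_i$ with the residual of that fit. Apart from finitely many points of the segment $[x,x']$, the solution has support $S$ exactly when all $n$ functionals are positive.

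Replacing $d_i$ by $-d_i$ preserves the law of the dictionary. It negates $\varphi_{S,i}$ and fixes the other functionals of $S$. Hence $S$ is the support at $x$ with probability $2^{-n}$. The zeros of its functionals cut the segment into at most $n+1$ intervals, so $S$ is the support on some interval with probability at most $(n+1)2^{-n}$.

By the binomial tail bound, outside an exponentially unlikely event, $x$ lies outside the cone and no support with size in $[(1-\beta/4)m,m)$ occurs on an interval. The segment then never enters the cone. Indeed, the entry point would lie in the span of the preceding support, and the segment almost surely misses the span of any $m-2$ atoms. The code is therefore continuous and piecewise affine along the segment.

For $s\le(1-\beta/4)m$, an $m\times s$ Gaussian matrix has a singular value below $\varepsilon\sqrt m$ with probability at most $(4e\varepsilon/\beta)^{m-s+1}$ (Chen & Dongarra, 2005). For a small constant $\varepsilon$, a union bound over $2^n$ sets gives the bound on $\|z-z'\|$.

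Whenever atom $i$ enters or leaves the current support $S$, the functional $\varphi_{S,i}$ vanishes. By rotation invariance, it has a zero on the segment with probability $\eta/\pi$. Given this event, sign flipping shows that all functionals of $S$ are positive just before the zero with probability $2^{-n}$. Summing over $S$ and $i$ gives at most $n\eta/\pi$. □

## 4. The Geometry of a Single Run

We analyze an auxiliary encoder, *positive pursuit*, which selects the unselected atom of largest signed correlation and refits by ordinary least squares. Lemma 3 transfers the results to OMP and NOMP. Until Section 6.3, we assume $\eta\le\ell^{-2}$.

Run rounds $t=0,\dots,2k$. Let $\Pi_t$ be the projection orthogonal to the atoms in $S_t$, and put
$$r_t=\Pi_tx,\qquad q_t=r_t/\|r_t\|^2 .$$
We call $\langle y,q_t\rangle$ the *score* of $y$ in round $t$. This round selects an atom $i_t$, whose score we denote by $b_t$. Define
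$$K_t=\{y:\langle y,q_s\rangle\le b_s\text{ for all }s<t\}.$$
Up to its boundary, this is the set of atoms that could be added without affecting the first $t$ rounds.

For $s\le t$ we have $\langle q_s,q_t\rangle=\|q_s\|^2$. Thus, for a fixed run, the scores of $y\sim\gamma$ have independent increments. Also $\langle x,q_t\rangle=1$, so translation by $-ax$ lowers every score by $a$. Comparing Gaussian densities gives
$$\gamma(E-ax)\ge\gamma(E)\quad\text{if }\langle y,x\rangle\ge a\ge0\text{ on }E. \tag{1}$$

Let $\mathcal F_t$ record the indices and values of the first $t$ selected atoms. This history constrains each other atom only to lie in $K_t$. Hence:

> (★) Given $\mathcal F_t$, the atoms outside $S_t$ are independent, with law $\gamma$ conditioned on $K_t$.

### 4.1. Counting Atoms by Gaussian Measure

**Lemma 1.** *Run positive pursuit on some deterministic atoms together with $n'\le n$ independent atoms from a law $\nu$ that has a density. There are variables $U_1<\dots<U_{n'}$, distributed as uniform order statistics on $[0,1]$, such that for every $t$ the number of random atoms in $S_t$ is $\#\{j:U_j\le\nu(K_t^c)\}$.*

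*Proof.* Carry out round $t$ by lowering a level $b$ from $+\infty$ until it meets the score of an unselected atom. The swept set $K_t^c\cup\{\langle y,q_t\rangle\ge b\}$ grows continuously in $\nu$-measure. After the last round, keep sweeping in a fixed direction. Let $U_j$ be the measure swept when the $j$-th random atom is met.

Until the next random atom is met, the sweep depends only on the deterministic atoms and those already met. Given these, the remaining atoms are independent with law $\nu$ conditioned on the unswept set. So $U_{j+1}$ is the minimum of $n'-j$ independent uniform variables on $(U_j,1)$. □

By Chernoff's inequality and a union bound over a grid, w.o.p. every interval of length $\mu/n'$ contains between $\mu/2-\ell^2$ and $2\mu+\ell^2$ of the $U_j$. Taking $\nu=\gamma$, we obtain w.o.p., for all $s\le t$,
$$\frac{t-s-\ell^2}{2n}\le\gamma(K_s\setminus K_t)\le\frac{2(t-s+\ell^2)}{n}. \tag{2}$$
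In particular, $\gamma(K_t)\ge1/2$.

Next, condition on the first $t$ rounds of the primed run and treat the atoms of $S'_t$ as deterministic. By (★), Lemma 1 applies with $\nu=\gamma(\,\cdot\mid K'_t)$, and it counts $S_t\setminus S'_t$. Thus w.o.p., for all $t$,
$$\tfrac n3\,\gamma(K'_t\setminus K_t)-\ell^2\le\Delta_t\le4n\,\gamma(K'_t\setminus K_t)+\ell^2. \tag{3}$$
The same holds with the runs exchanged, since $|S_t|=|S'_t|$.

### 4.2. Regularity of the Scores

Put $c_i=\langle d_i,x\rangle$ and $\sigma(L)=\ell^3\sqrt{L/m}$. Note that $\sigma(2k)\le2\ell^{-2}$.

**Lemma 2.** *W.o.p., the following hold for all $0\le s\le t\le2k$.*

*(i) Any $5k$ atoms have all singular values $(1+o(1))\sqrt m$, also after $x$ is projected out. Every atom has $|\langle d_i,r_t\rangle|\le\ell$.*

*(ii) $(t-s)/m\le\|q_t-q_s\|^2\le3\ell^2(t-s)/m$.*

*(iii) Every atom $y$ outside $S_t$ satisfies $|\langle y,q_t-q_s\rangle|\le\sigma(t-s)$. Outside a set of negligible measure, every point $y$ satisfies this for all $s,t$. We call such points regular.*

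*(iv) $b_t\ge2$ and $b_s\ge b_t-\sigma(t-s)$.*

*(v) If $t\ge k/4$ and $|\zeta-b_t|\le1/\ell$, the density of $\langle y,q_s\rangle$ at $\zeta$, under $\gamma$, lies between $k/(5n)$ and $\ell k/n$.*

*Proof.* The singular values of an $m\times j$ Gaussian matrix lie within $\sqrt j+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001). Since $k\log n=o(m)$, a union bound gives the first part of (i).

By (★) and $\gamma(K_t)\ge1/2$, any $\mathcal F_t$-measurable vector $v$ satisfies w.o.p.
$$|\langle d_i,v\rangle|\le\ell\|v\|\quad\text{for all }i\notin S_t. \tag{4}$$
This completes (i). We also have
$$\|r_t\|^2-\|r_{t+1}\|^2=\frac{\langle d_{i_t},r_t\rangle^2}{\|\Pi_td_{i_t}\|^2},\qquad\|q_t-q_s\|^2=\|r_t\|^{-2}-\|r_s\|^{-2}.$$
These identities give $\|r_t\|=1-O(\ell^{-8})$ and the upper bound in (ii). Then (4) and Gaussian tails give (iii).

Atom $i_t$ was available in round $s$, so $b_s\ge b_t-\sigma(t-s)$. Let $c_{(j)}$ be the $j$-th largest $c_i$. One of the top $t+1$ atoms is available in round $t$, so $b_t\ge c_{(t+1)}-\sigma(2k)$. Each of $i_0,\dots,i_t$ has $c_i\ge b_t-2\sigma(2k)$, so $b_t\le c_{(t+1)}+2\sigma(2k)$. Since $2k/n\le0.01$, this gives $b_t\ge2$, and with it the lower bound in (ii).

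For $t\ge k/4$, the standard Gaussian tail at $c_{(t+1)}$ is w.o.p. $(1+o(1))t/n$, and $c_{(t+1)}=O(\sqrt\ell)$. A shift by $O(1/\ell)$ changes this tail by a factor $1+o(1)$. The ratio of density to tail at $u>0$ lies in $[u,u+1]$, which gives (v). □

We assume (2), (3) and Lemma 2 for both runs from now on. All counts below are polynomially bounded, so negligible events also contribute negligibly to expectations.

### 4.3. From Positive Pursuit to OMP and NOMP

**Lemma 3.** *W.o.p., NOMP agrees with positive pursuit for $2k$ rounds. Any statement about $\Delta_0,\dots,\Delta_k$ that holds w.h.p. for positive pursuit with $2n$ atoms holds w.h.p. for OMP with $n$ atoms.*

*Proof.* For NOMP, it suffices to show that the least squares coefficients $z_j$ on $S_t$ are positive. Lemma 2 gives $\|z\|=O(\ell\sqrt k/m)$. Fix $s<t$, put $i=i_s$, and let $u$ be the unit vector along $\Pi_sd_i$. Then
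$$z_i\langle u,d_i\rangle=\langle u,x\rangle-\sum_{j\in S_t\setminus S_{s+1}}z_j\langle u,d_j\rangle, \tag{5}$$
where $\langle u,x\rangle\ge1.9/\sqrt m$ and $\langle u,d_i\rangle=(1+o(1))\sqrt m$.

Condition on $\mathcal F_{s+1}$ and on the components of the remaining atoms orthogonal to $u$. This determines the later selections and the $z_j$ in the sum, because they depend only on the vectors $\Pi_{s+1}d_j$. For every $l\le s$ we have $\langle u,r_l\rangle=\langle u,x\rangle>0$. By (★), the $\langle u,d_j\rangle$ are therefore independent standard normals conditioned on upper bounds. They are stochastically dominated by unconditioned ones, so w.o.p.
$$\sum_{j\in S_t\setminus S_{s+1}}\max(z_j,0)\langle u,d_j\rangle\le\ell\|z\|=o(1/\sqrt m).$$
Backward induction on $s$ in (5) gives $z_i\ge1/m$.

For OMP, flip the atoms so that every $c_i\ge0$. Call an atom *large* if $c_i>1$, and let $p$ be the standard Gaussian tail at $1$. The number of large atoms is $\mathrm{Bin}(n,2p)$. For positive pursuit with $2n$ atoms it is $\mathrm{Bin}(2n,p)$, and w.o.p. both runs select only large atoms.

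Given their number, the large atoms have the same law in the two models. The two binomials have equal means and variances of order $n$. By the local limit theorem, an event that holds w.h.p. for the second also holds w.h.p. for the first.

Consider positive pursuit on the large atoms of the OMP dictionary. W.h.p. it satisfies the given statement, and in both runs:

- all selected scores are at least $2$;
- all large atoms have nonnegative scores;
- all vectors $q_t,q'_t$ lie within $2\ell^{-2}$ of $x$.

Given which atoms are large, the other atoms are independent of these runs. Their absolute scores are therefore w.o.p. at most $1+o(1)$, and OMP makes the same selections. □

### 4.4. The Boundary of the Unselected Region

Define
$$w=\ell^8\,(k/m+m^{-1/2}),\qquad L_*=k^2/m .$$
We first show that $K_{t+1}$ is a half-space up to a layer of width $w$.

**Lemma 4.** *For $k/4\le t\le2k$, every regular $y$ with $\langle y,q_t\rangle\le b_t-w$ lies in $K_{t+1}$.*

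*Proof.* Let $s<t$ and $L=t-s$. It suffices to show $b_s-b_t\ge\sigma(L)-w$. If $2\sigma(L)\le w$, this follows from Lemma 2(iv). Otherwise, $\sqrt L\ge\ell^5(1+k/\sqrt m)/2$.

A regular point of $K_{s+1}\setminus K_{t+1}$ has its round-$s$ score in $[b_t-2\sigma(L),b_s]$. By (2) and Lemma 2(v),
$$b_s-b_t+2\sigma(L)\ge L/(3\ell k)\ge3\sigma(L).\qquad\square$$

Next, on time scales below $L_*$, the selected scores fall no faster than a random walk moves, up to logarithms.

**Lemma 5.** *For $k/2\le t\le k$ and $4\ell^2\le L\le L_*$, we have $b_{t-L}-b_t\le\ell^6\sigma(L)$.*

*Proof.* We first prove the inequality for $L_*<L\le900L_*$. Put $s=t-L$. By Lemma 4, regular points whose round-$s$ score lies in $(b_t+\sigma(L),\,b_s-w]$ belong to $K_{s+1}\setminus K_{t+1}$. Then (2) and Lemma 2(v) give
$$b_s-b_t\le w+\sigma(L)+20L/k\le3\ell^8k/m\le\ell^6\sigma(L).$$

It now suffices to show that a violation at $L\in[4\ell^2,L_*]$ forces a violation at $900L$. Put $s=t-L$ and $u=t-900L$, and suppose $h=b_s-b_t>\ell^6\sigma(L)$. Between rounds $u$ and $t$, regular scores move by $o(h)$. Lemma 2(iv) gives $b_j\ge b_t+h-o(h)$ for $u\le j\le s$.

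For an interval $I$, let $\mu(I)=\gamma\{y\in K_{u+1}:\langle y,q_u\rangle\in I\}$. Take $I_0=(b_t+h/4,\,b_t+3h/4]$. The regular points counted by $\mu(I_0)$ lie in $K_{s+1}\setminus K_{t+1}$, so $\mu(I_0)\le4L/n$. By (1), the regular points counted by any upward translate of $I_0$ also have measure at most $4L/n$.

The regular points of $K_{u+1}\setminus K_{s+1}$ have measure at least $300L/n$. Their round-$u$ scores lie in $(b_t+h/4,\,b_u]$. Covering this interval by translates of $I_0$ yields
$$300\le4\left(\frac{2(b_u-b_t)}h+1\right).$$
Thus $b_u-b_t\ge37h>\ell^6\sigma(900L)$. □

Define the slab just inside the constraint of round $t$ by
$$Z_t(a)=\{y\in K_t:\ b_t-a<\langle y,q_t\rangle\le b_t\},$$
and the shell formed by the last $L$ constraints of $K_T$ by
$$\Sigma(T,L,a)=K_T\cap\bigcup_{T-L\le t<T}Z_t(a).$$

**Lemma 6.** *For $k/2+1\le T\le k$, $\,4\ell^2\le L\le L_*$ and $0<a\le\sigma(L)$,*
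$$\gamma(\Sigma(T,L,a))\ge\frac{a\sqrt{Lm}}{n\,\ell^{10}}.$$

*Proof.* Let $f(y)=\max_{t<T}(\langle y,q_t\rangle-b_t)$. The regular points of $K_{T-L}\setminus K_T$ have measure at least $L/(3n)$. For each of them, the maximum is attained in one of the last $L$ rounds. Comparing with round $T-L-1$, Lemmas 2(iv) and 5 give
$$0<f(y)\le H:=(\ell^6+2)\sigma(L).$$
Some layer $\{(j-1)a<f\le ja\}$ of this set has measure at least $aL/(6Hn)$. Translation by $-jax$ maps the layer into $\Sigma(T,L,a)$. On the layer, $\langle y,x\rangle\ge2+(j-1)a-o(1)\ge ja$, so (1) applies. □

## 5. The Direct Effect of a Perturbation

### 5.1. Near Ties

Call $(t,j)$ an *$a$-tie* if $j\notin S_{t+1}$ and $d_j\in Z_t(a)$. Put $p(a)=a\ell^4\sqrt m$.

**Lemma 7.** *Let $a\le1/(\ell\sqrt m)$ and $t\le k$. Up to negligible additive errors,*
$$\gamma(Z_t(a))\le\frac{p(a)}{2n},\qquad\sum_{t<t'\le k}\gamma\big(Z_t(a)\cap Z_{t'}(a)\big)\le\frac{p(a)^2}{2n}.$$

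*Proof.* Given the earlier scores of $y\sim\gamma$, its round-$t$ score is Gaussian with standard deviation at least $m^{-1/2}$. If $b_t$ is more than $\ell+1$ standard deviations above the mean, the probability of landing in $(b_t-a,b_t]$ is negligible. Otherwise, this probability is at most $4a\ell\sqrt m$ times the probability of exceeding $b_t$.

So, for every $E\subseteq K_t$ determined by the earlier scores,
$$\gamma(E\cap Z_t(a))\le4a\ell\sqrt m\;\gamma(E\setminus K_{t+1})+\text{negligible}.$$
Taking $E=K_t$ and using (2) gives the first bound. For the second, apply the inequality in round $t'$ with $E=Z_t(a)\cap K_{t'}$, and sum over the disjoint sets $K_{t'}\setminus K_{t'+1}$. □

By (★), the expected number of $a$-ties in one round is at most $p(a)$, up to a negligible error. Applying (4) to $\Pi_t(x'-x)$ shows that w.o.p., for all $t$:

> (★★) If $S_t=S'_t$, the primed run selects either $i_t$ or an atom $j$ such that $(t,j)$ is a $3\eta\ell$-tie.

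If $\eta\le1/(\ell^6k\sqrt m)$, then $k\,p(3\eta\ell)=o(1)$, so w.h.p. no such tie occurs. This proves the first assertion of Theorem 1(b) for positive pursuit.

### 5.2. Upper Bounds

Write $r,q,b$ for $r_{k-1},q_{k-1},b_{k-1}$, and let $\rho=\|q-q'\|$. Let $\Pi$ be the projection orthogonal to the atoms of $S_{k-1}\cup S'_{k-1}$. At most $\Delta_k+1$ of these atoms correlate with $r$, each by at most $\ell$. Lemma 2(i) therefore gives $\|r-\Pi x\|\lesssim\sqrt{(\Delta_k+1)/m}$. The same holds for $r'-\Pi x'$, so
$$\rho\lesssim\eta+\sqrt{(\Delta_k+1)/m}. \tag{6}$$

Suppose $b'\le b$, the other case being symmetric. By Lemma 4, all points of $K'_k\setminus K_k$ outside a negligible set satisfy $b-w<\langle y,q\rangle\le b+\ell\rho$. Hence
$$n\min\{\gamma(K'_k\setminus K_k),\,\gamma(K_k\setminus K'_k)\}\lesssim k(w+\rho). \tag{7}$$
Combining (3), (6) and (7) gives
$$\Delta_k\lesssim1+k\eta+k^2/m+k\sqrt{\Delta_k/m}.$$
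Solving for $\Delta_k$ proves (a).

If $k\le\sqrt m/\Lambda$ and $\eta\le1/(\Lambda k)$, this bound gives $\Delta_k\lesssim1$. For large $C$, the left side of (7) is then at most $1/\ell$. For $\Delta_k$ to be positive, one of the two applications of Lemma 1 behind (3) must have $U_1\le2/(n\ell)$. This has probability at most $4/\ell$, which completes (b).

### 5.3. A Lower Bound Proportional to the Noise

**Lemma 8.** *If $\eta\ge6w$ and $k\eta\ge\ell^3$, then w.o.p. $\Delta_k\gtrsim k\eta$.*

*Proof.* Write $x'=x\cos\eta+v\sin\eta$ with $v\perp x$. W.o.p., all atoms have $|\langle d_i,v\rangle|\le\ell$. By Lemma 2(i), the projection of $v$ on the span of $x$ and $S_k\cup S'_k$ has norm $o(1)$. So the angle $\psi$ between $u=q/\|q\|$ and $u'=q'/\|q'\|$ satisfies $\sin\psi\ge\eta/3$.

By symmetry, assume $\zeta:=b/\|q\|\le b'/\|q'\|$. Write $u'=u\cos\psi+u^\perp\sin\psi$, and consider
$$E=\{y:\ \zeta<\langle y,u\rangle<\zeta+\eta/6,\ \ \langle y,u^\perp\rangle<-1\}.$$
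This set misses $K_k$. On it, $\langle y,u'\rangle\le\zeta-\eta/6$, so Lemma 4 places all but a negligible part of it in $K'_k$. Lemma 2(v) gives $\gamma(E)\ge c\eta k/n$ for an absolute $c>0$. Now apply (3). □

## 6. Amplification of a Single Near Tie

In this section $k\ge\ell^{45}\sqrt m$, and $P=\lceil\ell^{28}\rceil$.

### 6.1. A Persistent Disagreement Grows

**Lemma 9.** *W.o.p., the following holds for all $k/2+1\le T\le k$ and all integers $1\le N\le L_*/P$. If $\Delta_t\ge N$ for $T-PN\le t<T$, then $\Delta_T\ge2N$.*

*Proof.* We translate pieces of the shell of $K_T$ out of $K_T$ while keeping them inside $K'_T$.

For a set $B$ of $N$ atoms from $S_{2k}\cup S'_{2k}$, put
$$g_B=\frac1N\sum_{i\in B}\frac{d_i}{c_i}.$$
W.o.p., $|\langle d_i,x-x'\rangle|\le1/\ell$ for all $i$. So in either run, the score of atom $i$ is $c_i+o(1)$ until it is selected, and zero afterwards. Selected atoms have $c_i\ge2-o(1)$. Therefore $\|g_B\|\le\sqrt{m/N}$ and, uniformly in $s$,
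$$\langle g_B,q_s\rangle=\frac{|B\setminus S_s|}N+o(1),\qquad\langle g_B,q'_s\rangle=\frac{|B\setminus S'_s|}N+o(1). \tag{8}$$

Split $[T-PN,T)$ into blocks of $\lceil N/10\rceil$ rounds, the last possibly shorter. For the block starting at $t$, let
$$A=S_{t+N}\setminus S_t,\qquad B=S_t\setminus S_{t-N}.$$
Choose $A'\subseteq S'_t\setminus S_t$ and $B'\subseteq S_t\setminus S'_t$, each of size $N$, and define
$$v_t=(g_A-g_B)+(g_{A'}-g_{B'})-\tfrac32x .$$

We evaluate the scores of $v_t$ by (8), ignoring $o(1)$ terms. In the unprimed run, $g_A-g_B$ has round-$s$ score $\max(0,1-|s-t|/N)$. The score of $g_{A'}-g_{B'}$ is at most $1$, and is at least $0.9$ within the block.

In the primed run, $g_A-g_B$ has score at most $1$. The score of $g_{A'}-g_{B'}$ is at most $0$, because all of $B'$ is unselected for $s\le t$ and all of $A'$ is selected for $s\ge t$. The vector $x$ has score $1+o(1)$ in both runs. Consequently,
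$$
\begin{aligned}
\langle v_t,q_s\rangle&\ge1/4&&\text{for }s\text{ in the block},\\
\langle v_t,q_s\rangle&<0&&\text{for }|s-t|\ge N,\\
\langle v_t,q'_s\rangle&<0&&\text{for all }s .
\end{aligned}\tag{9}
$$

Take $a=\sqrt{N/m}/\ell$ and $\Sigma=\Sigma(T,PN,a)$. Lemma 6 gives $\gamma(\Sigma)\ge N\ell^3/n$. If half of this measure lies outside $K'_T$, then (3) finishes the proof.

Otherwise, partition $\Sigma\cap K'_T$ into pieces $E_t$, assigning each point to a block that contains one of its slabs. By (9), the translate $E_t+4av_t$ lies in $K'_T\setminus K_T$. Its points violate constraints of $K_T$ only in rounds within $N$ of $t$. Hence no point belongs to more than $21$ of the translates.

Each translation has length at most $22/\ell$. Outside a negligible set, it lowers the Gaussian density by a factor of at most $e^{23}$. Thus $\gamma(K'_T\setminus K_T)\ge cN\ell^3/n$ for an absolute $c>0$, and (3) gives $\Delta_T\ge2N$. □

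**Corollary 10.** *W.o.p., if $\Delta_t\ge1$ at $P$ consecutive times in $[0.55k,0.8k]$, then $\Delta_k\ge L_*/P$.*

*Proof.* Suppose the hypothesis of Lemma 9 holds for $N$ at time $T_0$. Induction on $T$ gives $\Delta_T\ge2N$ for all $T\in[T_0,k]$. The hypothesis then holds for $2N$ at time $T_0+2PN$. Start with $N=1$ and repeat while $PN\le L_*$. This uses at most $2L_*=o(k)$ rounds. □

### 6.2. Creating a Persistent Disagreement

A reversed tie may be undone in the next round. We need one in which the losing atom stays unselected for $P$ rounds.

**Lemma 11.** *If $\eta=\eta_0:=\ell^{200}/(k\sqrt m)$, then w.h.p. $\Delta_k\ge L_*/P$.*

*Proof.* By rotation invariance, we may take $x'=x\cos\eta+v\sin\eta$ with $v$ uniform on the unit sphere of $x^\perp$ and independent of the dictionary. Ties depend only on the unprimed run. Put $a_+=3\eta\ell$ and $a_-=\eta/\ell$, so that $p(a_\pm)\lesssim1/k$.

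*Ties are isolated.* Consider two distinct $a_+$-ties $(t,j)$ and $(t',j')$ with $t\le t'\le\min(t+P,k)$. Condition on $\mathcal F_{t'+1}$, and also on $d_j$ when $j\ne j'$. By (★) and Lemma 7, the expected number of such pairs is at most $k(P+1)p(a_+)^2$ for $j\ne j'$, and at most $kp(a_+)^2$ for $j=j'$, up to $o(1)$ errors. Both bounds tend to zero. So w.h.p. no two $a_+$-ties occur within $P$ rounds of each other.

*Many ties last.* Call an $a_-$-tie $(t,j)$ *lasting* if $j\notin S_{t+P}$. Put $L=P^2\lceil\ell^{30}\rceil\le L_*$. Choose at least $k/(11L)$ times $T_1<T_2<\cdots$ in $[0.6k,0.7k]$, spaced $L$ apart. Define
$$R_i=\Sigma(T_i,L,a_-)\setminus\Big(\bigcup_{T_i-P\le t<T_i}Z_t(a_-)\ \cup\ \bigcup_{l<i}R_l\Big).$$
These sets are disjoint, and $R_i\subseteq K_{T_i}$ is determined by $\mathcal F_{T_i}$. Let $Y_i$ count the atoms outside $S_{T_i}$ that lie in $R_i$. Each such atom gives a lasting tie.

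By Lemma 6, each shell has measure at least $P\ell\,p(a_-)/n$. By Lemma 7, the last $P$ slabs remove at most $Pp(a_-)/n$ of it. Removing the earlier sets $R_l$ costs at most $kp(a_-)^2/n=o(1/n)$ in total over all $i$. Set $\mu_i=\mathbb E[Y_i\mid\mathcal F_{T_i}]$. Since $kp(a_-)=\ell^{203}$, we obtain
$$\sum_i\mu_i\ge\ell^{110}\ \text{ w.o.p.},\qquad\mathbb E\sum_i\mu_i\le2\ell^{203}.$$

For $l<i$, condition on $\mathcal F_{T_i}$. The random parts of $Y_l$ and $Y_i$ then count independent atoms in disjoint sets, so their conditional covariance is nonpositive. Hence
$$\mathbb E\Big(\sum_i(Y_i-\mu_i)\Big)^2\le\mathbb E\sum_i\mu_i .$$
By Chebyshev's inequality, w.h.p. there are at least $\ell^{110}/2$ lasting ties in these rounds. By isolation, they occur in distinct rounds.

*One lasting tie is reversed.* To each of these ties associate $h=\Pi_t(d_j-d_{i_t})$. Then $|\langle h,x\rangle|\le\eta/\ell$. By Lemma 2(i), $\|h\|\le2\sqrt m$ and $\langle h,d_{i_t}\rangle=-(1+o(1))m$. The vector of any later tie is orthogonal to $d_{i_t}$. So these vectors are at mutual distance at least $\sqrt m/2$.

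For $J$ such vectors and an independent $G\sim\gamma$, the maximum of $\langle h,G\rangle/\sqrt m$ has mean at least $c\sqrt{\log J}$ and bounded variance. These are Sudakov's minoration and Gaussian concentration (Ledoux & Talagrand, 1991). Realize $v$ as the normalized projection of $G$ on $x^\perp$. W.h.p., some lasting tie $(t,j)$ then has $\langle h,v\rangle\ge1$, and so
$$\langle d_j-d_{i_t},\Pi_tx'\rangle\ge\sin\eta-\eta/\ell>0. \tag{10}$$

If $\Delta_s\ge1$ throughout $(t-P,t]$, Corollary 10 applies. Otherwise the selected sets agree at some time in this interval. Isolation and (★★) then give $S_t=S'_t$, and show that the primed run next selects $i_t$ or $j$. By (10), it selects $j$. Since the tie lasts, $j\in S'_s\setminus S_s$ for $t<s\le t+P$, and Corollary 10 applies again. □

### 6.3. Completing the Proof of Theorem 1

Lemma 3 transfers all the preceding bounds to OMP and NOMP. Part (a) is trivial for $\eta>\ell^{-2}$, so (a) and (b) are proved. For (c), we extend the lower bounds to larger angles.

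**Lemma 12.** *If $\Delta_k\ge M$ w.h.p. at angle $\eta_1$, then $\Delta_k\ge M/2$ w.h.p. at every angle $\eta\in[\eta_1,1]$.*

*Proof.* Fix $J$, and take $x_i=x\cos\eta+v_i\sin\eta$ for $i\le J$, where the $v_i\perp x$ are unit vectors with a common inner product in $[0,1]$. This inner product can be chosen so that the $x_i$ are at mutual angle $\eta_1$.

W.h.p., the selected sets of any two $x_i$ differ by at least $M$ atoms. By the triangle inequality, at most one of them differs from that of $x$ by fewer than $M/2$ atoms. By rotation invariance, $\Pr(\Delta_k<M/2)\le1/J+o(1)$. Let $J\to\infty$. □

Put $\bar\eta=\min(\eta,\ell^{-2})$, so that $\eta\lesssim\bar\eta$, and take $C$ large.

Suppose $k\ge\ell^{45}\sqrt m$. Either hypothesis of (c) gives $\eta\ge\eta_0$, so Lemmas 11 and 12 give $\Delta_k\gtrsim k^2/m$. If $\bar\eta<6w$, then $k\eta\lesssim k^2/m$ and we are done. If $\bar\eta\ge6w$, Lemmas 8 and 12 also give $\Delta_k\gtrsim k\eta$.

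Suppose instead $k<\ell^{45}\sqrt m$. The hypothesis of (c) is then $k\eta\ge\Lambda$. It follows that $k\bar\eta$ exceeds each of $6kw$, $\ell^3$ and $k^2/m$. Lemmas 8 and 12 give $\Delta_k\gtrsim k\eta+k^2/m$. □

## 7. Conclusion

We have determined the stability of OMP and NOMP on Gaussian dictionaries up to logarithmic factors. Past $\sqrt m$ rounds, a disagreement that lasts for polylogarithmically many rounds sustains itself and grows to about $k^2/m$ atoms. The noise tolerance is therefore set by the closest ties in the whole run. Nonnegativity does not prevent this, because the constraint on the coefficients is not yet active. Its benefit appears at termination, when the code no longer depends on the order of selection.

The results are asymptotic, and we have not optimized the large logarithmic exponents. They concern independent, unnormalized Gaussian atoms, with nonnegativity imposed on the coefficients. Whether the same thresholds hold for the learned, sign-split dictionaries of Lin & Kung (2014) remains open.
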